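\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\JJ}{\boldsymbol{J}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\jj}{\boldsymbol{j}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\BBB}{\mathcal{B}}
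\newcommand{\CCC}{\mathcal{C}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\QQQ}{\mathcal{Q}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\PF}{\mathrm{PF}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A zero-free region for the Rayleigh property and log-concave reweighting of strongly Rayleigh distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a multivariate Bernoulli distribution is Rayleigh if and only if its generating function has no zero whose coordinates are non-zero, with arguments in $[0,\pi)$ adding up to less than $2\pi$. Replacing $2\pi$ by $m\pi$ gives a scale of properties that ends with the strongly Rayleigh property. We deduce that a strongly Rayleigh distribution remains negatively associated when it is reweighted by any log-concave function, without internal zeros, of its number of ones. This covers conditioning that number on an arbitrary interval, and the Conway--Maxwell weights with any real $\nu\geq1$. Both operations can destroy the strongly Rayleigh property itself.
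\end{abstract}

\section{Introduction}

This paper concerns the negative dependence that survives when a Bernoulli vector is reweighted according to its number of ones. Given a $d$-dimensional Bernoulli vector $\JJ$ with probability mass function (pmf) $f_{\JJ}$ and non-negative weights $w_0,\dots,w_d$, let $\JJ^w$ be a vector with pmf
\begin{equation}\label{eq:reweight}
f_{\JJ^w}(\ii)=\frac{w_{|\ii|}\,f_{\JJ}(\ii)}{\E[w_{|\JJ|}]},\qquad |\ii|=i_1+\dots+i_d .
\end{equation}
The indicator of an interval gives the conditional law of $\JJ$ given $a\leq|\JJ|\leq b$. The weights $w_k=\binom dk^{\nu-1}$, applied to independent and identically distributed components, give the Conway--Maxwell multivariate Bernoulli (CMMB) distribution of \cite{cossette2026}. Those authors prove that it is strongly Rayleigh (SR), hence negatively associated, when $\nu$ is a positive integer. They also find that the SR property fails for $d=4$ and $\nu$ slightly above one, and they look for non-exchangeable versions of the family. By a theorem of \cite{kabluchko2026}, the values $\nu>0$ for which the SR property holds in every dimension are $\nu=1$ and $\nu\geq2$.

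The failure near $\nu=1$ is an instance of a general gap in the theory. \cite{pemantle2000} proposed \eqref{eq:reweight} with log-concave $w$, under the name of rank rescaling, as an operation that negative dependence should withstand, and he treated independent $\JJ$. Conditioning on an interval is also among the desired closure properties listed in Section~6.2.3 of \cite{pemantle2012}. The SR class of \cite{borcea2009} is closed under this conditioning when $b-a\leq1$, but not for longer intervals. Our main result, Theorem~\ref{thm:main}, is that negative association always survives: \emph{if $\JJ$ is SR and $w$ is log-concave without internal zeros, then $\JJ^w$ is negatively associated, and it remains so under external fields and under conditioning on components.} No other weights have this property.

The proof rests on a description of the Rayleigh property by zeros, which to our knowledge is new. \cite{branden2007} showed that the Rayleigh inequalities hold at all real points exactly when the generating function has no zero with all coordinates in the upper half-plane. We show in Theorem~\ref{thm:zerofree} that they hold at all \emph{positive} points exactly when there is no zero with arguments in $[0,\pi)$ and total argument less than $2\pi$. More generally, the bound $m\pi$ characterizes the vectors whose $m$-dimensional margins are SR under every external field. At each level of this scale, the exchangeable case turns out to be the worst one: if reweighting independent fair coins by $w$ reaches level $m$, then so does reweighting any SR vector by $w$ (Theorem~\ref{thm:subst}). Weights that are totally positive of order $m$ reach level $m$ (Proposition~\ref{prop:PF}), and the case $m=2$ is log-concavity.

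Two other extensions of the SR class are close to this work. Lorentzian polynomials (\citealp{branden2020}) satisfy the Rayleigh inequalities only up to a factor of two. The G{\aa}rding polynomials of \cite{fang2026} satisfy them exactly, but do not include the distribution in Example~\ref{ex:window} below.

Section~\ref{sec:prelim} fixes the notation and recalls the known facts that we use. Section~\ref{sec:main} contains the proofs, and applies them to construct Conway--Maxwell families with arbitrary marginal means in $(0,1)$. Section~\ref{sec:ext} treats nested weights and states an open problem.

\section{Definitions and preliminaries}\label{sec:prelim}

\subsection{Reweighted Bernoulli distributions}

We write $\II\in\BBB_d$ for a random vector with values in $\{0,1\}^d$, and $\BBB_d(\pp)$ for the Fr\'echet class with vector of means $\pp$. The probability generating function (pgf) $\PPP_{\II}(\zz)=\sum_{\ii}f_{\II}(\ii)\zz^{\ii}$ is multi-affine, that is, of degree at most one in each variable. Imposing the \emph{external field} $\xx\in(0,\infty)^d$ means passing to the pmf proportional to $\xx^{\ii}f_{\II}(\ii)$. Whenever we write $\JJ^w$, we assume that $\E[w_{|\JJ|}]>0$. External fields commute with reweighting.

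Let $e_k$ be the $k$th elementary symmetric polynomial. If $\PPP_k$ denotes the homogeneous part of degree $k$ of $\PPP_{\JJ}$, then the pgf of $\JJ^w$ is proportional to $\sum_kw_k\PPP_k$. For independent fair coins it is proportional to
\begin{equation}\label{eq:Qw}
\QQQ_{d,w}(\yy)=\sum_{k=0}^d w_k\,e_k(y_1,\dots,y_d).
\end{equation}

All sequences of weights are non-negative, non-zero and finitely supported. A sequence given only on $\{0,\dots,d\}$ is extended to $\mathbb Z$ by zeros.

\begin{definition}
A sequence $w$ is \emph{log-concave} if its support is an interval and $w_k^2\geq w_{k-1}w_{k+1}$ for all $k$. It is a \emph{P\'olya frequency sequence of order $m$} ($\PF_m$) if all minors of order at most $m$ of the matrix $(w_{i-j})_{i,j\in\mathbb Z}$ are non-negative.
\end{definition}

We use three classical facts, for which see \cite{karlin1968}. A sequence is $\PF_2$ if and only if it is log-concave. The $\PF_m$ property is preserved by shifts, reflection and convolution. Finally, multiplying a real vector by a matrix whose minors are all non-negative does not increase its number of sign changes, zero entries being discarded.

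\subsection{The Rayleigh and strongly Rayleigh properties}

Let $\HHH=\{z\in\CC:\Im(z)>0\}$ and $\HHH_+=\HHH\cup(0,\infty)$. We take $\arg$ with values in $(-\pi,\pi]$. Thus $\HHH_+$ consists of the non-zero numbers with argument in $[0,\pi)$, and $\CC\setminus\{0\}$ is the disjoint union of $\HHH_+$ and $-\HHH_+$. A polynomial in $n$ variables is \emph{stable} if it has no zero in $\HHH^n$, and a Bernoulli vector is \emph{SR} if its pgf is stable. The following notion interpolates between no condition and the SR property.

\begin{definition}\label{def:SRm}
Let $m\geq1$ be an integer. A non-zero multi-affine polynomial with non-negative coefficients is $\SR_m$ if it becomes stable whenever all but at most $m$ of its variables are given positive values. A Bernoulli vector is $\SR_m$ if its pgf is.
\end{definition}

In other words, $\II$ is $\SR_m$ if, under every external field, each subvector of dimension at most $m$ is SR. Every vector is $\SR_1$, and $\SR_d$ is the SR property on $\BBB_d$. A non-zero real polynomial $\alpha+\beta x+\gamma y+\delta xy$ is stable if and only if $\beta\gamma\geq\alpha\delta$. Hence $\SR_2$ is the \emph{Rayleigh property},
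\begin{equation}\label{eq:rayleigh}
\partial_j\PPP(\xx)\,\partial_l\PPP(\xx)\geq\PPP(\xx)\,\partial_j\partial_l\PPP(\xx),\qquad j\neq l,\quad \xx\in(0,\infty)^d,
\end{equation}
which says that distinct components have non-positive covariance under every external field.

\begin{lemma}\label{lem:hurwitz}
\textup{(a)} A stable polynomial in $n$ variables with non-negative coefficients has no zero in $\HHH_+^n$. \textup{(b)} A non-zero limit of $\SR_m$ polynomials in $n$ variables is $\SR_m$.
\end{lemma}

\begin{proof}
By Hurwitz's theorem, real specializations of stable polynomials, and limits of stable polynomials of bounded degree, are stable or identically zero. A non-zero polynomial with non-negative coefficients cannot become identically zero when some variables are given positive values. Both claims follow.
\end{proof}

\begin{definition}
A vector $\II\in\BBB_d$ is \emph{negatively associated} (NA) if $\Cov(h_1(\II),h_2(\II))\leq0$ for all increasing functions $h_1,h_2$ that depend on disjoint sets of components. It is CNA+ if it is NA after imposing any external field and conditioning on any possible values of any set of components.
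\end{definition}

The CNA+ property passes to subvectors. The \emph{symmetric homogenization} of $\II\in\BBB_d$ is the vector $(\II,\UU)\in\BBB_{2d}$ in which, given $\II$, the vector $\UU$ is uniform on the points of $\{0,1\}^d$ with $d-|\II|$ ones. We need the following results of \cite{borcea2009}. The last one is based on the argument of \cite{feder1992}.
\begin{itemize}
\item[(F1)] Vectors with independent components are SR. The SR property is preserved by external fields and passes to subvectors.
\item[(F2)] A symmetric multi-affine polynomial $\QQQ$ with non-negative coefficients is stable if and only if $\QQQ(t,\dots,t)$ has only real zeros (Theorem~3.8).
\item[(F3)] If $\JJ\in\BBB_d$ is SR, then $\sum_k\PPP_k(\zz)s^{d-k}$ is stable in $(\zz,s)$, and the symmetric homogenization of $\JJ$ is SR (Theorems~4.5 and~4.2).
\item[(F4)] If $\JJ$ is SR, then its law given $|\JJ|=k$ is stochastically increasing in $k$ on the support of $|\JJ|$ (Theorem~4.19).
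\item[(F5)] Every subvector of a Rayleigh vector with constant sum is CNA+ (Theorem~4.10).
\end{itemize}

\section{Reweighted SR distributions and the Rayleigh property}\label{sec:main}

We begin with an example showing that the SR property cannot be our conclusion, and that CNA+ cannot be our hypothesis.

\begin{example}\label{ex:window}
Condition four independent fair coins on $1\leq|\JJ|\leq3$. The pgf is proportional to $e_1+e_2+e_3$. Its derivative in $z_4$, restricted to the diagonal, is $1+3t+3t^2$, which has no real zero. So the distribution is not SR. By Theorem~1.1 of \cite{fang2026}, the pgf is not a G{\aa}rding polynomial either, because this quadratic is positive on all of $\RR$ and its derivative is not.

Next, \cite{kahn2010} construct a CNA+ vector whose sum has a pmf $(a_k)$ with $a_k^2<a_{k-1}a_{k+1}$ for some $k$. Append two independent fair coins, which preserves CNA+, and condition the total to equal $k+1$. The pgf of the two coins is then proportional to $a_{k+1}+a_k(x+y)+a_{k-1}xy$, so they are positively correlated.
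\end{example}

Our first step is to turn Definition~\ref{def:SRm} into a condition in which all variables may be non-real at once. Let
\begin{equation*}
\Omega_{n,m}=\Big\{\zz\in\HHH_+^n:\ \sum_{j=1}^n\arg z_j<m\pi\Big\}.
\end{equation*}

\begin{theorem}\label{thm:zerofree}
A non-zero multi-affine polynomial $\PPP$ in $n$ variables with non-negative coefficients is $\SR_m$ if and only if it has no zero in $\Omega_{n,m}$. In particular, $\II\in\BBB_d$ is Rayleigh if and only if its pgf has no zero in $\Omega_{d,2}$.
\end{theorem}

The theorem expresses a convexity in the arguments, as in the tube theorem of \cite{bochner1938}. We give a direct proof, which moves two coordinates at a time in the manner of \cite{hoeffding1956}.

\begin{proof}
A point of $\HHH_+^n$ with at most $m$ non-real coordinates belongs to $\Omega_{n,m}$, so the condition is sufficient. For the converse, suppose that $\PPP(\zz^0)=0$ for some $\zz^0\in\Omega_{n,m}$. We shall find a zero in $\HHH_+^n$ with at most $m$ non-real coordinates, which shows that $\PPP$ is not $\SR_m$.

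For $0<\varepsilon<1$, the map $T(z)=(z-\varepsilon)/(1-\varepsilon z)$ sends $\HHH$ onto $\HHH$ and $(\varepsilon,1/\varepsilon)$ onto $(0,\infty)$. Put $\theta(z)=\arg T(z)$. Since $T(z)\to z$ as $\varepsilon\to0$, we can fix $\varepsilon$ so that the real coordinates of $\zz^0$ lie in $(\varepsilon,1/\varepsilon)$ and $\sum_j\theta(z_j^0)<m\pi$. Then we fix $\gamma\in(0,\pi)$ such that
\begin{equation*}
\max_j\theta(z^0_j)\leq\gamma\qquad\text{and}\qquad\sum_j\theta(z_j^0)<m\gamma .
\end{equation*}
Let $L=[\varepsilon,1/\varepsilon]\cup\{z\in\HHH:\theta(z)\leq\gamma\}$. This is a compact subset of $\HHH_+$, bounded by the chord $[\varepsilon,1/\varepsilon]$ and by an open circular arc in $\HHH$ on which $\theta=\gamma$. Set $\theta=0$ at the two ends of the chord. Then $\theta$ is lower semicontinuous on $L$, it vanishes on the chord, and it is positive and harmonic in the interior $L^\circ$.

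The function $\Theta(\zz)=\sum_j\theta(z_j)$ attains its minimum on the non-empty compact set of zeros of $\PPP$ in $L^n$, and this minimum is less than $m\gamma$. Among the minimizers, choose $\zz$ with the fewest coordinates in $L^\circ$. We claim that it has at most one.

Suppose that $z_1,z_2\in L^\circ$, and write
\begin{equation*}
\PPP(x,y,z_3,\dots,z_n)=A+Bx+Cy+Dxy .
\end{equation*}
If $AD=BC$, this is the product of a polynomial in $x$ and a polynomial in $y$. One of the factors vanishes at $(z_1,z_2)$, so the other coordinate can be replaced by $1$. This gives a zero with a smaller value of $\Theta$, a contradiction.

If $AD\neq BC$, the zeros $(x,y)$ form the graph of the M\"obius transformation $y=\varphi(x)=-(A+Bx)/(C+Dx)$. Let $V$ be the connected component containing $z_1$ of the bounded open set $\{x\in L^\circ:\varphi(x)\in L^\circ\}$. The harmonic function $\theta(x)+\theta(\varphi(x))$ attains its minimum over $V$ at $z_1$, so it is constant on $V$. Let $x^*$ be a boundary point of $V$. Both $x^*$ and $\varphi(x^*)$ lie in $L$, and at least one of them is not in $L^\circ$. By lower semicontinuity, $(x^*,\varphi(x^*),z_3,\dots,z_n)$ is again a minimizer. It has fewer coordinates in $L^\circ$, and this contradiction proves the claim.

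Since $\Theta(\zz)<m\gamma$, at most $m-1$ coordinates of $\zz$ lie on the arc. Together with the claim, this shows that at most $m$ coordinates are non-real.
\end{proof}

The total argument is useful because of the next lemma. At any given point, the homogeneous parts of a stable pgf are proportional to those of a product, and the total argument is the same for both.

\begin{lemma}\label{lem:factor}
Let $\PPP=\sum_{k=0}^d\PPP_k$ be a stable multi-affine polynomial in $d$ variables whose $2^d$ coefficients are all positive. For every $\zz\in\HHH_+^d$ there is $\yy\in\HHH_+^d$ such that
\begin{equation*}
\PPP_k(\zz)=\PPP_0\,e_k(\yy)\quad\text{for }0\leq k\leq d,\qquad\text{and}\qquad\sum_{j=1}^d\arg y_j=\sum_{j=1}^d\arg z_j .
\end{equation*}
\end{lemma}

\begin{proof}
Since $\PPP_0$ is a positive constant, we can define $\yy$, up to the order of its coordinates, by
\begin{equation}\label{eq:factor}
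\sum_{k=0}^d\PPP_k(\zz)s^{d-k}=\PPP_0\prod_{j=1}^d(s+y_j).
\end{equation}
This gives the first identity. By (F3) and Lemma~\ref{lem:hurwitz}(a), the left-hand side does not vanish for $s\in\HHH_+$. It does not vanish at $s=0$ either, because $\PPP_d(\zz)$ is a positive multiple of $z_1\cdots z_d$. Thus each $y_j$ is non-zero and outside $-\HHH_+$, that is, $y_j\in\HHH_+$.

Taking $s=0$ also shows that $\sum_j\arg y_j-\sum_j\arg z_j$ is an integer multiple of $2\pi$. The zeros of \eqref{eq:factor}, as a multiset, depend continuously on $\zz$, and $\arg$ is continuous on $\HHH_+$. So this difference is constant on the connected set $\HHH_+^d$. At $\zz=\one$ the polynomial \eqref{eq:factor} is real, and $\HHH_+$ contains no pair of non-real conjugates. Hence all $y_j$ are positive there, and the constant is zero.
\end{proof}

We can now replace an exchangeable block of variables by an arbitrary SR vector. For full stability, substituting zeros into a symmetric polynomial is the idea behind the composition theorem of \cite{bauschke2001}. Theorem~\ref{thm:zerofree} makes it available at every order.

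\begin{theorem}\label{thm:subst}
Let $\QQQ(\yy,\uu)=\sum_{k=0}^dq_k(\uu)\,e_k(\yy)$ be an $\SR_m$ polynomial in $y_1,\dots,y_d$ and $n\geq0$ further variables $\uu$. Let $\JJ\in\BBB_d$ be SR, with pgf $\PPP=\sum_k\PPP_k$. Then
\begin{equation*}
\TTT(\zz,\uu)=\sum_{k=0}^dq_k(\uu)\,\PPP_k(\zz)
\end{equation*}
is $\SR_m$ or identically zero. In particular, $\JJ^w$ is $\SR_m$ for every SR vector $\JJ\in\BBB_d$ if and only if $\QQQ_{d,w}$ is $\SR_m$, for any weights $w_0,\dots,w_d$.
\end{theorem}

\begin{proof}
Suppose first that all coefficients of $\PPP$ are positive. Let $(\zz,\uu)\in\Omega_{d+n,m}$ and take $\yy$ from Lemma~\ref{lem:factor}. Then $(\yy,\uu)\in\Omega_{d+n,m}$, so Theorem~\ref{thm:zerofree} gives
\begin{equation*}
\TTT(\zz,\uu)=\PPP_0\,\QQQ(\yy,\uu)\neq0 .
\end{equation*}
Hence $\TTT$ is $\SR_m$. In general, for $0<\varepsilon<1$, consider
\begin{equation*}
\PPP^{\varepsilon}(\zz)=\sum_{\ii}f_{\JJ}(\ii)\prod_{j=1}^d(z_j+\varepsilon)^{i_j}(1+\varepsilon z_j)^{1-i_j}.
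\end{equation*}
All its coefficients are positive. It is stable, because $z\mapsto(z+\varepsilon)/(1+\varepsilon z)$ preserves $\HHH$. The first case applies to $\PPP^\varepsilon$, and we let $\varepsilon\to0$ using Lemma~\ref{lem:hurwitz}(b). The last assertion is the case $n=0$, with necessity given by independent fair coins.
\end{proof}

It remains to find weights for which $\QQQ_{d,w}$ is $\SR_m$. For $m=2$, the next proposition is contained in Theorem~2.7 of \cite{pemantle2000}. For general $m$, combined with Theorem~\ref{thm:zerofree}, it is a multivariate relative of the zero-free sectors that \cite{schoenberg1955} found for generating functions of $\PF_m$ sequences.

\begin{proposition}\label{prop:PF}
If $w$ is $\PF_m$, then for every $d$ the polynomial $\QQQ_{d,w}$ is $\SR_m$ or identically zero.
\end{proposition}

\begin{proof}
Setting $y_d=\lambda>0$ in $\QQQ_{d,w}$ gives $\QQQ_{d-1,w'}$, where $w'_k=w_k+\lambda w_{k+1}$ is again $\PF_m$. Since $\PF_m$ implies the same property of every lower order, it suffices to prove that $\QQQ_{m,w}$ is stable or zero for every $m$ and every $\PF_m$ sequence $w$. We use induction on $m$. The case $m=1$ is clear.

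Let $m\geq2$, and let $\{a,\dots,b\}$ be the support of $w$. For $\yy\in\HHH_+^{m-1}$ put
\begin{equation}\label{eq:gj}
g_j(\yy)=\sum_{k=0}^{m-1}w_{j+k}\,e_k(\yy).
\end{equation}
This polynomial is non-zero exactly when $a-m+1\leq j\leq b$. For such $j$, the induction hypothesis and Lemma~\ref{lem:hurwitz}(a), applied to shifts of $w$ and $w'$, show that neither $g_j$ nor $g_j+\lambda g_{j+1}$ vanishes on $\HHH_+^{m-1}$, for any $\lambda>0$. Therefore the angles
\begin{equation*}
\delta_j(\yy)=\arg\frac{g_j(\yy)}{g_{j+1}(\yy)}\in(-\pi,\pi),\qquad a-m+1\leq j<b,
\end{equation*}
are continuous in $\yy$. We have $g_{a-m+1}=w_a\,y_1\cdots y_{m-1}$ and $g_b=w_b$. Thus $\sum_j\delta_j$ and $\sum_l\arg y_l$ agree modulo $2\pi$. Both are continuous and vanish at $\yy=\one$, so
\begin{equation}\label{eq:net}
\sum_j\delta_j(\yy)=\sum_{l=1}^{m-1}\arg y_l .
\end{equation}

For the sequence concentrated at zero, these angles are $\arg(e_k(\yy)/e_{k-1}(\yy))$, $1\leq k\leq m-1$. They are non-negative, because $e_k(\yy,x)=e_k(\yy)+xe_{k-1}(\yy)$ has no zero in $\HHH_+^m$, by (F2) and Lemma~\ref{lem:hurwitz}(a). So \eqref{eq:net} gives
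\begin{equation}\label{eq:ek}
\sum_{k=1}^{m-1}\Big|\arg\frac{e_k(\yy)}{e_{k-1}(\yy)}\Big|=\sum_{l=1}^{m-1}\arg y_l .
\end{equation}

For a finite sequence $c=(c_j)$ of non-zero complex numbers, let $S_\phi(c)$ be the number of sign changes of $(\Re(e^{\mathrm{i}\phi}c_j))_j$. Two consecutive terms have opposite signs for a set of $\phi\in[0,\pi)$ of measure $|\arg(c_j/c_{j+1})|$. Hence
\begin{equation*}
\int_0^\pi S_\phi(c)\,\mathrm d\phi=\sum_j|\arg(c_j/c_{j+1})| .
\end{equation*}
The matrix $(w_{j+k})$ in \eqref{eq:gj} has $m$ columns, so all its minors are non-negative once the order of the columns is reversed. It follows that $S_\phi((g_j(\yy))_j)\leq S_\phi((e_k(\yy))_k)$ for every $\phi$. Integrating, and using \eqref{eq:ek} and \eqref{eq:net}, we obtain $\sum_j|\delta_j|\leq\sum_j\delta_j$. Thus every $\delta_j$ is non-negative.

Finally, $\QQQ_{m,w}(\yy,x)=g_0(\yy)+xg_1(\yy)$. If $g_0$ and $g_1$ are both non-zero polynomials, then $\Im(g_0/g_1)\geq0$, and there is no zero with $x\in\HHH$. If only one of them is non-zero, the same conclusion is immediate.
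\end{proof}

To pass from the Rayleigh property to negative association, we isolate three conditions.

\begin{definition}\label{def:C}
A vector $\II\in\BBB_d$ belongs to the class $\CCC$ if the following hold under every external field:
\begin{itemize}
\item[(C1)] for every log-concave $w$, distinct components of $\II^w$ have non-positive covariance;
\item[(C2)] the sequence $\PP(|\II|=k)/\binom dk$, $0\leq k\leq d$, is log-concave;
\item[(C3)] for every $j$, the probability $\PP(I_j=1\mid|\II|=k)$ is non-decreasing in $k$ on the support of $|\II|$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:C}
The class $\CCC$ contains every SR vector, and it is closed under external fields and log-concave reweighting. If $\II\in\CCC$, then its symmetric homogenization is Rayleigh, and both vectors are CNA+.
\end{lemma}

\begin{proof}
Let $\JJ$ be SR. By (F1), it is enough to check the conditions without a field. Condition (C1) follows from Theorem~\ref{thm:subst} and Proposition~\ref{prop:PF} with $m=2$. The polynomial $\PPP_{\JJ}(t,\dots,t)$ has non-negative coefficients and only real zeros, so Newton's inequalities give (C2). Condition (C3) follows from (F4).

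Closure under fields is part of the definition. Closure under reweighting holds because a non-zero termwise product of log-concave sequences is log-concave, and reweighting does not change the law given the sum.

Now let $\II\in\CCC$, and impose a field $(\xx,\uu)$ on its symmetric homogenization. By closure under fields we may take $\xx=\one$. The resulting pmf of $(\II,\UU)$ is proportional to
\begin{equation*}
f_{\II}(\ii)\,\uu^{\jj}\binom d{|\ii|}^{-1},\qquad|\ii|+|\jj|=d .
\end{equation*}
We check the three kinds of pairs.

The first block is the original vector reweighted by $e_{d-k}(\uu)/\binom dk$. This sequence is log-concave by Newton's inequalities, so (C1) applies.

The second block is the independent vector with odds $\uu$, reweighted by $a_{d-k}/\binom dk$, where $(a_k)$ is the original pmf of $|\II|$. This sequence is log-concave by (C2), so (C1) for independent vectors applies.

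Given $|\II|=k$, the two blocks are independent. By (C3), for $\II$ and for independent vectors, the conditional mean of $I_j$ is non-decreasing in $k$ and that of $U_l$ is non-increasing in $k$. Chebyshev's covariance inequality gives $\Cov(I_j,U_l)\leq0$.

Thus the symmetric homogenization is Rayleigh, and (F5) completes the proof.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
For non-negative weights $w_0,\dots,w_d$, not all zero, the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $w$ is log-concave;
\item[\textup{(ii)}] $\JJ^w$ is CNA+ for every SR vector $\JJ\in\BBB_d$ with $\E[w_{|\JJ|}]>0$;
\item[\textup{(iii)}] distinct components of $\JJ^w$ have non-positive covariance, for every $\JJ\in\BBB_d$ with independent components and $\E[w_{|\JJ|}]>0$.
\end{itemize}
Moreover, if $w_0,\dots,w_d$ are consecutive terms of a finitely supported $\PF_m$ sequence, then every $\JJ^w$ in \textup{(ii)} is $\SR_m$.
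\end{theorem}

\begin{proof}
Lemma~\ref{lem:C} shows that (i) implies (ii), and clearly (ii) implies (iii).

Suppose that (i) fails. If $w_k^2<w_{k-1}w_{k+1}$ for some $k$, let $\JJ$ consist of two independent fair coins, $k-1$ ones, and zeros. The two coins are positively correlated in $\JJ^w$. Otherwise there are $a$ and $b\geq a+2$ with $w_a,w_b>0$ and $w_k=0$ for $a<k<b$. Let $\JJ$ consist of $b-a$ independent fair coins, $a$ ones, and zeros. In $\JJ^w$ the coins are equal to each other and non-constant. In both cases (iii) fails.

The last assertion combines Theorem~\ref{thm:subst} and Proposition~\ref{prop:PF}.
\end{proof}

\begin{corollary}\label{cor:apps}
Let $\JJ\in\BBB_d$ be SR and let $w$ be log-concave.
\begin{itemize}
\item[\textup{(a)}] Let $A\subseteq\{1,\dots,d\}$. Conditionally on an event $\{a\leq\sum_{j\in A}J_j\leq b\}$ of positive probability, each of the two subvectors $\JJ_A$ and $\JJ_{A^c}$ is CNA+.
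\item[\textup{(b)}] A symmetric exclusion process on $\{1,\dots,d\}$ started from $\JJ^w$ is CNA+ at every time.
\item[\textup{(c)}] If $h$ is $1$-Lipschitz for the Hamming distance, then $\PP(h(\JJ^w)-\E[h(\JJ^w)]\geq t)\leq e^{-t^2/(8d)}$ for all $t>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The vector $\JJ_A$ is SR, so Theorem~\ref{thm:main} applies to it. Let $(\JJ,\UU)$ be the symmetric homogenization. By (F3) and (F1), the vector $(\JJ_{A^c},\UU)$ is SR, and its sum is $d-\sum_{j\in A}J_j$. Apply Theorem~\ref{thm:main} to this vector with the indicator of $[d-b,d-a]$, and then discard $\UU$.

(b) The process conserves the sum. Its law at time $t$ is therefore that of $(\JJ_t)^w$, where $\JJ_t$ is the process started from $\JJ$. The vector $\JJ_t$ is SR by Section~5 of \cite{borcea2009}.

(c) By Lemma~\ref{lem:C}, the symmetric homogenization of $\JJ^w$ is CNA+ and has constant sum $d$. Fix some of its components, and compare the two conditionings in which one more component equals $0$ or $1$. By negative association, the remaining components are stochastically larger in the first case. Their sums differ by one, so in a monotone coupling they differ in exactly one place. This is the stochastic covering property. Theorem~3.1 of \cite{pemantle2014} gives the stated bound for every vector with that property and constant sum $d$.
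\end{proof}

For instance, a determinantal process with Hermitian kernel on a finite set stays NA when its number of points is restricted to an interval. Likewise, if a uniform spanning tree is conditioned to have between $a$ and $b$ edges in a given set, its edges outside that set are NA. Part (a) does not extend to the whole vector: if $J_2,J_3$ are independent fair coins and $J_1=1-J_2$, then conditioning on $J_2+J_3=1$ makes $J_1=J_3$.

We now return to the Conway--Maxwell weights. Every SR vector with full support generates a Conway--Maxwell family with any prescribed non-degenerate margins. The CMMB distributions are the case of independent fair coins and equal means.

\begin{corollary}\label{cor:CM}
Let $\JJ\in\BBB_d$ be SR with $f_{\JJ}>0$ on $\{0,1\}^d$. Let $\pp\in(0,1)^d$ and $\mu=p_1+\dots+p_d$. For each $\nu\in\RR$ there is a unique $\xx\in(0,\infty)^d$ such that the pmf
\begin{equation*}
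f_\nu(\ii)\propto\binom d{|\ii|}^{\nu-1}\xx^{\ii}f_{\JJ}(\ii)
\end{equation*}
belongs to $\BBB_d(\pp)$. This family has the following properties.
\begin{itemize}
\item[\textup{(a)}] For every $\nu\geq1$, $f_\nu$ is CNA+, and it is smaller in the supermodular order than the independent pmf in $\BBB_d(\pp)$.
\item[\textup{(b)}] For $\nu=1$ and for every $\nu\geq2$, $f_\nu$ is SR.
\item[\textup{(c)}] As $\nu\to+\infty$, the sum concentrates on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. As $\nu\to-\infty$, $f_\nu$ converges to the upper Fr\'echet bound of $\BBB_d(\pp)$.
\end{itemize}
\end{corollary}

\begin{proof}
For fixed $\nu$, these pmfs form a minimal exponential family with support $\{0,1\}^d$. Its mean map is a bijection onto $(0,1)^d$ by Theorem~3.6 of \cite{brown1986}.

(a) The weights $w_k=\binom dk^{\nu-1}$ are log-concave for $\nu\geq1$, so Theorem~\ref{thm:main} applies. An NA vector is smaller in the supermodular order than its independent version (\citealp{christofides2004}).

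(b) The diagonal of $\QQQ_{d,w}$ is $\GGG_{d,\nu}(t)=\sum_k\binom dk^\nu t^k$. For these values of $\nu$ it has only real zeros, by Theorem~1.1 of \cite{kabluchko2026}. Now use (F2) and Theorem~\ref{thm:subst} with $m=d$.

(c) Let $D$ denote relative entropy and let $\Lambda(f)=\sum_{\ii}f(\ii)\log\binom d{|\ii|}$. On $\BBB_d(\pp)$, the functional $(\nu-1)\Lambda(f)-D(f\,\|\,f_{\JJ})$ differs from $-D(f\,\|\,f_\nu)$ by a constant, so $f_\nu$ maximizes it. The term $D(f\,\|\,f_{\JJ})$ is bounded. Hence every limit point of $f_\nu$ maximizes $\Lambda$ on $\BBB_d(\pp)$ as $\nu\to+\infty$, and minimizes it as $\nu\to-\infty$.

The sequence $\log\binom dk$ is strictly concave. By Jensen's inequality, the maximizers are exactly the pmfs whose sum is supported on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$, provided that one exists. One is given by $I_j=\lfloor V+s_j\rfloor-\lfloor V+s_{j-1}\rfloor$, where $s_j=p_1+\dots+p_j$ and $V$ is uniform on $(0,1)$. If the support of a pmf contains incomparable points $\ii$ and $\jj$, then moving equal masses from them to $\ii\wedge\jj$ and $\ii\vee\jj$ keeps the margins and strictly lowers $\Lambda$. So a minimizer is supported on a chain, and it is the upper Fr\'echet bound.
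\end{proof}

\begin{example}\label{ex:orders}
Example~1 of \cite{cossette2026} shows that, for $d=4$, the CMMB distribution is not SR when $1<\nu<\bar\nu$, where $\bar\nu\approx1.148$ solves $6^{\bar\nu}=2\cdot4^{\bar\nu}-2$. It is $\SR_2$ on this whole interval, and we now show that it is $\SR_3$ near one end but not near the other. Let $w_k=\binom4k^{\nu-1}$. By (F2), the $\SR_3$ property holds if and only if the cubic
\begin{equation*}
C_\lambda(t)=\QQQ_{4,w}(t,t,t,\lambda)=\GGG_{4,\nu}(t)+\tfrac14(\lambda-t)\,\GGG_{4,\nu}'(t)
\end{equation*}
has only real zeros for all $\lambda>0$.

The discriminant of $C_0$, divided by $27$, is
\begin{equation*}
4(w_1^2-w_0w_2)(w_2^2-w_1w_3)-(w_1w_2-w_0w_3)^2=-(\nu-1)^2\log^2\tfrac{32}{27}+O\big((\nu-1)^3\big).
\end{equation*}
So $\SR_3$ fails for $\nu$ slightly above $1$, as one sees by taking $\lambda$ small.

At $\nu=\bar\nu$ we have $\GGG_{4,\bar\nu}(t)=(1+t)^2(1+(4^{\bar\nu}-2)t+t^2)$, with one double and two simple negative zeros. Rolle's theorem, applied to $\GGG_{4,\bar\nu}(t)/(\lambda-t)^4$, shows that $C_\lambda$ has three distinct real zeros for every $\lambda\geq0$. The same holds for $\GGG'_{4,\bar\nu}/4$, the limit of $C_\lambda/(1+\lambda)$ as $\lambda\to\infty$. By compactness of $[0,\infty]$, this persists for nearby $\nu$. Slightly below $\bar\nu$, the distribution is therefore $\SR_3$ but not SR.
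\end{example}

\section{Extensions and further research}\label{sec:ext}

Theorem~\ref{thm:main} concerns a single count. We discuss two ways of weighting several counts. The first is settled here, and the second is left open.

\subsection{Nested weights}

\cite{pemantle2000} studied the distributions built from single Bernoulli variables by independent concatenation, external fields and log-concave reweighting. The next proposition allows arbitrary SR vectors as the building blocks.

\begin{proposition}\label{prop:nested}
If $\II,\II'\in\CCC$ are independent, then $(\II,\II')\in\CCC$. Consequently, every vector obtained from SR vectors by finitely many independent concatenations, external fields and log-concave reweightings is CNA+.
\end{proposition}

\begin{proof}
A field acts separately on the two vectors, so we may omit it. Let $K=|\II|$ and $K'=|\II'|$ have pmfs $(a_k)$ and $(a'_l)$. These are log-concave by (C2). Condition (C2) for $(\II,\II')$ is Theorem~2 of \cite{liggett1997}, which states that the convolution of sequences satisfying (C2) in dimensions $d$ and $d'$ satisfies it in dimension $d+d'$.

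Given $K+K'=n$, the pmf of $K$ is proportional to $a_ka'_{n-k}$. By log-concavity of $a'$, it increases with $n$ in the likelihood ratio order. Together with (C3) for $\II$, this gives (C3) for the components of the first vector. The second vector is treated in the same way.

For (C1), reweight $(\II,\II')$ by a log-concave $w$. The first block is then $\II$ reweighted by $k\mapsto\sum_la'_lw_{k+l}$, which is log-concave. This handles two components of $\II$, and likewise two components of $\II'$. The joint pmf of $(K,K')$ becomes proportional to $a_ka'_lw_{k+l}$, so $K'$ is stochastically decreasing in $K$. Given $(K,K')$, the two blocks are independent and have their original conditional laws. By (C3), the covariance of a component of $\II$ and a component of $\II'$ is thus the covariance of a non-decreasing function of $K$ and a non-decreasing function of $K'$, which is non-positive.

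The last assertion follows from Lemma~\ref{lem:C}.
\end{proof}

For example, take independent SR groups and arrange them as the leaves of a rooted tree. One may impose a lower and an upper bound on the total below each node, together with a Conway--Maxwell weight having its own parameter $\nu\geq1$. Provided the bounds can be met, the whole vector is CNA+.

\subsection{Several counts in one SR vector}

Let $\JJ$ be SR, and let $A_1,\dots,A_q$ be disjoint sets of components that may depend on each other. Condition each of their counts to lie in an interval. Are the components outside $A_1\cup\dots\cup A_q$ still NA? Corollary~\ref{cor:apps}(a) is the case $q=1$, and conditioning of this kind appears in the work of \cite{kahn2012} on competing urns. Our proof does not cover $q\geq2$, because Lemma~\ref{lem:factor} factors a polynomial in one variable, and several counts lead to a polynomial in several.

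\end{document}
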